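# COMPACTLY SUPPORTED SMOOTHING AND THE ORDER $2^{1/(m+1)}$ AT DEGENERATE COMPLEMENTARITY SOLUTIONS IN GENERAL POSITION

Claude

*Autonomous unpublished manuscript*

**Abstract**

The smoothing Newton algorithm of Ma, Nie and Liang lets the smoothing parameter stay proportional to the residual. We study its rate at a strongly regular solution with $m$ degenerate indices, for a mapping with Lipschitz Jacobian. Suppose that an $m\times m$ Schur complement is in general position and that the proportionality factor is below a threshold independent of the dimension. If the smoothing kernel has compact support, then at least one of every $m+1$ consecutive steps near the solution is quadratic. For every $m\ge1$, the resulting R-order $2^{1/(m+1)}$ is exact on an open set of degenerate problems and starting points. If the kernel has unbounded support and $m\ge1$, a proportional parameter gives only linear convergence from most nearby starting points. Neither general position nor the threshold can simply be omitted. In particular, the superlinear convergence theorem originally stated for the algorithm is false.

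*Key words:* Nonlinear complementarity problem, Smoothing Newton method, Degenerate solution, Multi-step quadratic convergence.

## 1. Introduction

For a continuously differentiable $F:R^n\to R^n$, the nonlinear complementarity problem asks for a point with
$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1.1}$$
Its solutions are the zeros of $H(x)=\min\{x,F(x)\}$. A smoothing Newton method in the sense of Chen, Qi and Sun [2] takes a smooth approximation $H_\mu$ of $H$ and computes a direction from
$$\nabla H_\mu(x)d=-H(x). \tag{1.2}$$

The local analysis is delicate at a degenerate solution, where $x_i^*=F_i(x^*)=0$ for some $i$. In [2, 3], $\mu$ is reduced until the smoothed Jacobian is within $O(\|H(x)\|)$ of a generalized Jacobian. The quadratic rate of the nonsmooth Newton method [4] is then inherited. Chen and Ye [5] obtain finite termination on affine problems with a related hybrid method. Qi, Sun and Zhou [6] instead treat $\mu$ as an unknown, which itself decreases superlinearly.

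Ma, Nie and Liang [1] use none of these devices. They combine a piecewise cubic smoothing function, a line search of Li–Fukushima type [7], and an update that only guarantees $\mu\le\gamma\|H(x)\|$. Theorem 4.5 of [1] asserts superlinear and quadratic convergence. However, the matrix (3.11) in its proof need not be a generalized Jacobian when $0<|x_i-F_i(x)|<\mu$. In that case smoothing can cause an error as large as a fixed multiple of the residual, and the usual estimates give only a linear rate. What is the true rate?

We consider a strongly regular solution with $m$ degenerate indices. For a Schur complement in general position and small $\gamma$, we prove the following.

- With a compactly supported kernel, such as that of [1], every step near the solution either is quadratic or reduces the number of indices with $|x_i-F_i(x)|<\gamma\|H(x)\|$. Hence convergence is $(m+1)$-step quadratic (Theorems 4.2 and 4.3).
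- For every $m\ge1$ there is an open set of degenerate problems and starting points on which $m$ linear steps alternate with one quadratic step forever (Theorem 4.6).
- With any kernel of unbounded support, $m\ge1$ and $\mu$ proportional to the residual, convergence is only linear from most nearby starting points (Theorem 4.7).

To our knowledge, no order above one was previously established for (1.2) at degenerate solutions under the sole restriction $\mu\le\gamma\|H(x)\|$. The safeguarded methods above remain asymptotically faster. Multi-step quadratic convergence that reflects finite termination on a model problem is familiar from restarted conjugate gradients [8]. Here it comes from a dimension count.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\nabla F$ for the Jacobian, $h_i$ for the components of $H$, and $\partial_CH=\partial h_1\times\cdots\times\partial h_n$. The relation $a\asymp b$ means that $a/b$ lies between two positive constants. Given a solution $x^*$, we put $z=x-x^*$ and $\varepsilon=\|z\|$, and similarly $z_k,\varepsilon_k$ and $z^+,\varepsilon^+$. The R-order of a sequence converging to $x^*$ is $\liminf_k(\log(1/\varepsilon_k))^{1/k}$.

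Section 2 introduces the smoothing functions and the general position condition. Section 3 states the algorithm and analyses one step. Section 4 contains the convergence theorems, and Section 5 gives examples that can be solved exactly.

## 2. Preliminaries

We use the convolution smoothing of [9]. A *kernel* is an even probability density $p$ with $\int_0^\infty\tau p(\tau)d\tau\le1/2$. It is called *compact* if it vanishes outside $[-1,1]$. The constants $1/2$ and $1$ only fix the scale of $\mu$. Put
$$t(x)=x-F(x),\qquad w(\tau)=\int_{-\infty}^\tau p,\qquad R(\tau)=|\tau|\,(1-w(|\tau|)).$$
Then $0\le R(\tau)\le\frac12\min\{1,|\tau|\}$, and $R(\tau)\to0$ as $|\tau|\to\infty$.

The components of $H_\mu(x)$ are $\int\min\{x_i,F_i(x)+\mu\tau\}p(\tau)d\tau$. Direct calculation gives
$$\|H_\mu(x)-H(x)\|\le\tfrac12\sqrt n\,\mu,\qquad \nabla H_\mu(x)=I-W+W\nabla F(x), \tag{2.1}$$
$$(I-W)x+WF(x)-H(x)=r, \tag{2.2}$$
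where $W=\mathrm{diag}(w(t_i/\mu))$ and $r_i=\mu R(t_i/\mu)$.

The triangular kernel $p(\tau)=(1-|\tau|)_+$ gives $h_i(x)-(\mu-|t_i|)_+^3/(6\mu^2)$. This is the function of [1], with its cases labelled as in formula (2.7) there. For this kernel,
$$R(\tau)=\tfrac12|\tau|(1-|\tau|)_+^2\le\tfrac2{27}. \tag{2.3}$$

The following assumption is in force throughout.

**Assumption A.** *The point $x^*$ solves (1.1), $\nabla F$ is Lipschitz near $x^*$, and every matrix in $\partial_CH(x^*)$ is nonsingular.*

Let $A=\nabla F(x^*)$ and
$$\alpha=\{i:x_i^*>0\},\quad \beta=\{i:x_i^*=F_i(x^*)=0\},\quad \omega=\{i:F_i(x^*)>0\},\quad m=|\beta|.$$
The set $\partial_CH(x^*)$ consists of the matrices $I-W+WA$, where $W$ is diagonal with entries $1$ on $\alpha$, $0$ on $\omega$, and in $[0,1]$ on $\beta$. Taking $W_\beta=0$ shows that $A_{\alpha\alpha}$ is nonsingular. Define
$$S=A_{\beta\beta}-A_{\beta\alpha}A_{\alpha\alpha}^{-1}A_{\alpha\beta}.$$
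We have $\det(I-W+WA)=\det A_{\alpha\alpha}\det(I-W_\beta+W_\beta S)$. The last factor is affine in each weight, and its values at the vertices of the cube are $1$ and the principal minors of $S$. Thus the nonsingularity assumption says that $A_{\alpha\alpha}$ is nonsingular and $S$ is a P-matrix. This is Robinson's strong regularity [10].

Near $x^*$,
$$H(x)=H_*(z)+O(\varepsilon^2),\qquad H_*(z):=\big((Az)_\alpha,\ \min\{z_\beta,(Az)_\beta\},\ z_\omega\big). \tag{2.4}$$
For each $z$ we have $H_*(z)=Vz$ for some $V\in\partial_CH(x^*)$. Hence
$$\|H(x)\|\asymp\varepsilon. \tag{2.5}$$
Let $L=\{v:(Av)_\alpha=0,\ v_\omega=0\}$. The map $v\mapsto u=v_\beta$ is an isomorphism from $L$ onto $R^m$, and for $v\in L$,
$$(v-Av)_\beta=u-Su,\qquad \|H_*(v)\|=\|\min\{u,Su\}\|. \tag{2.6}$$

**Definition 2.1.** *The matrix $S$ is in general position if, for every diagonal matrix $E$ with entries in $\{0,1\}$, all square submatrices of $S-E$ are nonsingular.*

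This excludes the zeros of finitely many nonzero polynomials. It therefore holds on an open set of full measure, both among all matrices and among symmetric matrices. For a P-matrix of order one it means $S\ne1$.

Define
$$\nu(S)=\inf\frac{\max_{i\in Z}|(u-Su)_i|}{\|\min\{u,Su\}\|}. \tag{2.7}$$
The infimum is over all $P,Q,Z\subseteq\beta$ with $P\cap Q=\emptyset$ and $|Z|=m-|P|-|Q|\ge1$, and all $u\ne0$ with $u_P=0$ and $(Su)_Q=0$. The set $Z$ may meet $P$ and $Q$. For $m=0$ we put $\nu=\infty$.

**Lemma 2.2.** *If the P-matrix $S$ is in general position, then $\nu(S)>0$.*

*Proof.* The denominator in (2.7) is nonzero, so the infimum is attained by homogeneity and compactness. Suppose that it is zero. The minimizer $u$ then vanishes on $P'=P\cup(Q\cap Z)$. Let $E$ have ones exactly on $Z\setminus Q$. Then $(S-E)u$ vanishes on $Q\cup Z$, and
$$|Q\cup Z|=|Q|+|Z|-|Q\cap Z|=m-|P'|.$$
So the square submatrix of $S-E$ with rows $Q\cup Z$ and columns $\beta\setminus P'$ is singular, a contradiction. ∎

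## 3. Algorithm

For the triangular kernel, the following is the algorithm of [1].

**Algorithm 3.1.**

*(S.0)* Fix $\rho_1,\rho_2\in(0,1)$, $\sigma_1,\sigma_2>0$, a positive summable sequence $\{\eta_k\}$, and $0<\gamma<\min\{1/3,\rho_2\}/\sqrt n$. Take $x_0$ and $0<\mu_0\le\frac\gamma2\|H(x_0)\|$. Put $k=0$.

*(S.1)* Stop if $H(x_k)=0$. Otherwise obtain $d_k$ from (1.2) at $(x_k,\mu_k)$.

*(S.2)* Put $\lambda_k=1$ if
$$\|H_{\mu_k}(x_k+d_k)\|\le\rho_2\|H_{\mu_k}(x_k)\|-\sigma_1\|d_k\|^2. \tag{3.1}$$
Otherwise take the largest $\lambda_k\in\{1,\rho_1,\rho_1^2,\dots\}$ with
$$\|H_{\mu_k}(x_k+\lambda_kd_k)\|\le\|H_{\mu_k}(x_k)\|-\sigma_2\|\lambda_kd_k\|^2+\eta_k.$$

*(S.3)* Put $x_{k+1}=x_k+\lambda_kd_k$. Put $\mu_{k+1}=\min\{\frac\gamma2\|H(x_{k+1})\|,\frac12\mu_k\}$ if (3.1) holds or $\gamma\|H(x_{k+1})\|\le\mu_k$, and $\mu_{k+1}=\mu_k$ otherwise. Increase $k$ and return to (S.1).

The update ensures that $\mu_k\le\gamma\|H(x_k)\|$ for all $k$. Define
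$$c(S)=\tfrac12\sqrt m\,(1+\|S\|)\max_W\|(I-W+WS)^{-1}\|,$$
where $W$ ranges over the diagonal matrices with entries in $[0,1]$. For $m=0$ put $c=0$.

**Lemma 3.2.** *Let $x\ne x^*$ be near $x^*$ and $0<\mu\le\gamma\|H(x)\|$. Then $\nabla H_\mu(x)^{-1}$ exists and is uniformly bounded. The point $x^+=x+d$ given by (1.2) satisfies, uniformly in $\mu$,*
$$z^+=v+o(\varepsilon),\qquad v\in L,\qquad v_\beta=(I-W_\beta+W_\beta S)^{-1}r_\beta. \tag{3.2}$$
*In particular, $\|H(x^+)\|\le c(S)\mu+o(\varepsilon)$. For a compact kernel, both remainders are $O(\varepsilon^2)$.*

*Proof.* On $\alpha\cup\omega$ the numbers $|t_i|$ stay away from zero, while $\mu=O(\varepsilon)$. So the weights tend to $1$ on $\alpha$ and to $0$ on $\omega$. Replace them by these limits, call the result $\bar W$, and put $V=I-\bar W+\bar WA$. Then $\nabla H_\mu(x)=V+o(1)$, and the error is $O(\varepsilon)$ for a compact kernel.

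Since $V$ lies in the compact set $\partial_CH(x^*)$, the inverse is bounded and $d=O(\varepsilon)$. By (2.4) and (2.2),
$$Vz^+=Vz-H_*(z)+o(\varepsilon)=(0,r_\beta,0)+o(\varepsilon),$$
with remainders $O(\varepsilon^2)$ for a compact kernel. Block elimination gives (3.2). The residual bound follows from (2.4), (2.6) and $\|r_\beta\|\le\sqrt m\,\mu/2$. ∎

**Lemma 3.3.** *There are arbitrarily small neighbourhoods $U$ of $x^*$ with the following property. If $x_k\in U$ and*
$$\|H(x_k+d_k)\|\le\tfrac14\rho_2\|H(x_k)\|, \tag{3.3}$$
*then (3.1) holds and $x_{k+1}=x_k+d_k\in U$. If also $\mu_k=\frac\gamma2\|H(x_k)\|$, the same equality holds at $k+1$. When*
$$5c(S)\gamma<\rho_2, \tag{3.4}$$
*$U$ can be chosen so that (3.3) holds whenever $x_k\in U$.*

*Proof.* Take $U=\{x:\varepsilon<\delta_1,\ \|H(x)\|<\delta_2\}$, with $\delta_1$ small and $\delta_2$ small relative to $\delta_1$. By (2.1) and (S.0),
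$$\|H_{\mu_k}(y)-H(y)\|\le\min\{\rho_2/2,\,1/6\}\,\|H(x_k)\|\quad\text{for all }y.$$
So the left side of (3.1) is at most $\frac34\rho_2\|H(x_k)\|$, and the right side is at least $\frac56\rho_2\|H(x_k)\|-O(\varepsilon_k^2)$. This proves (3.1).

The inclusion $x_{k+1}\in U$ follows from (2.5), (3.3) and $d_k=O(\varepsilon_k)$. The assertion about $\mu_{k+1}$ follows from (3.3) and (S.3). The last assertion follows from Lemma 3.2. ∎

## 4. Convergence Analysis

Call $i$ *undecided* at $x$ if it belongs to
$$Z(x)=\{i:|t_i(x)|<\gamma\|H(x)\|\}.$$
Near $x^*$ we have $Z(x)\subseteq\beta$. Fix $M>0$. For $H(x)\ne0$, we call $x^+=x+d$ a *partial Newton step* if
$$\|d\|\le M\|H(x)\|,\qquad h_i(x)+\nabla h_i(x)d=0\quad\text{for all }i\notin Z(x). \tag{4.1}$$
No equation is imposed for the undecided indices.

For a compact kernel and $\mu\le\gamma\|H(x)\|$, smoothing changes neither $h_i(x)$ nor its gradient when $i\notin Z(x)$. By Lemma 3.2, (1.2) is then a partial Newton step near $x^*$ for a suitable $M$. So is the ordinary Newton step $\nabla H_\mu(x)d=-H_\mu(x)$.

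**Lemma 4.1.** *Let $S$ be in general position and $\gamma<\nu(S)$. There is a constant $C$ such that every partial Newton step from a point near $x^*$ satisfies*
$$\varepsilon^+\le C\varepsilon^2\qquad\text{or}\qquad |Z(x^+)|<|Z(x)|.$$

*Proof.* By (4.1) and (2.5), $d$ and $z^+$ are $O(\varepsilon)$. Split $\beta\setminus Z(x)$ into the set $P$ where $t_i(x)<0$ and the set $Q$ where $t_i(x)>0$. The equations in (4.1) give
$$z_i^+=0\quad(i\in P\cup\omega),\qquad (Az^+)_i=O(\varepsilon^2)\quad(i\in Q\cup\alpha).$$
The distance to the null space of a fixed matrix is bounded by a multiple of the residual, and there are finitely many pairs $(P,Q)$. Hence $z^+=v+O(\varepsilon^2)$, where $v\in L$ and $u=v_\beta$ satisfies $u_P=0$, $(Su)_Q=0$. By (2.4) and (2.6),
$$\|H(x^+)\|=\|\min\{u,Su\}\|+O(\varepsilon^2),\qquad t_\beta(x^+)=u-Su+O(\varepsilon^2). \tag{4.2}$$

If $Z(x)=\emptyset$, then $P\cup Q=\beta$ and $S_{QQ}u_Q=0$. So $u=0$ and $\varepsilon^+=O(\varepsilon^2)$.

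It remains to treat the case $|Z(x^+)|\ge|Z(x)|\ge1$. Choose $Z\subseteq Z(x^+)$ with $|Z|=|Z(x)|=m-|P|-|Q|$. Then (2.7) and (4.2) give
$$\nu(S)\|\min\{u,Su\}\|\le\max_{i\in Z}|(u-Su)_i|\le\gamma\|\min\{u,Su\}\|+O(\varepsilon^2).$$
Since $\gamma<\nu(S)$, we obtain $\|H(x^+)\|=O(\varepsilon^2)$. Now apply (2.5). ∎

**Theorem 4.2.** *Let $S$ be in general position and $\gamma<\nu(S)$. Every sequence of partial Newton steps starting sufficiently near $x^*$ either reaches $x^*$ or converges to it. Among any $m+1$ consecutive steps, at least one satisfies $\varepsilon_{j+1}\le C\varepsilon_j^2$. Moreover, for some constant $C'$,*
$$\varepsilon_{k+m+1}\le C'\varepsilon_k^2, \tag{4.3}$$
*and the R-order is at least $2^{1/(m+1)}$.*

*Proof.* Near $x^*$, each step multiplies the error by at most a constant $C_1\ge1$. So if $\varepsilon_k$ is small, Lemma 4.1 applies to the next $m+1$ steps. The integer $|Z(x_j)|\in[0,m]$ cannot decrease $m+1$ times in succession. Hence one of these steps is quadratic, which gives (4.3) with $C'=CC_1^{2m}$.

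For small $\varepsilon_0$, induction yields $C'\varepsilon_{(m+1)j}\le(C'\varepsilon_0)^{2^j}$. The intermediate errors are larger by a factor of at most $C_1^m$. ∎

**Theorem 4.3.** *Let the kernel be compact, let $S$ be in general position, and suppose that $\gamma<\nu(S)$ and (3.4) holds. If $x^*$ is an accumulation point of an infinite sequence generated by Algorithm 3.1, then $x_k\to x^*$. For all large $k$, the unit step is accepted and the conclusions of Theorem 4.2 hold.*

*Proof.* Some iterate enters the neighbourhood $U$ of Lemma 3.3. All later steps are unit steps satisfying (3.3), so $x_k\to x^*$. They are partial Newton steps, and Theorem 4.2 applies. ∎

**Remark 4.4.** The two thresholds involve only $S$ and $\rho_2$. For a given $S$, every $\gamma$ allowed by (S.0) meets them once $\sqrt n\ge\max\{1/(3\nu(S)),\,5c(S)\}$.

A matrix with a zero entry is not in general position. We do not classify all matrices outside general position, but the uncoupled case can be handled directly.

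**Proposition 4.5.** *Let the kernel be compact and $S=\mathrm{diag}(s_i)$. For sufficiently small $\gamma$, every infinite sequence of Algorithm 3.1 accumulating at $x^*$ converges to $x^*$ and satisfies (4.3) for large $k$.*

*Proof.* Lemma 3.3 gives convergence and unit steps. Fix a large $k$ and put $\eta=\varepsilon_k^2$. For $k<j\le k+m+1$, use (3.2) to write $z_j=v^j+O(\eta)$, and put $u^j=v^j_\beta$. Then
$$t_i(x_j)=(1-s_i)u_i^j+O(\eta),\qquad \|H(x_j)\|\le\sqrt m\,(1+\|S\|)\|u^j\|_\infty+O(\eta).$$
Also $u_i^{j+1}=O(r_i)$, where $0\le r_i\le|t_i(x_j)|$. Hence a component that is $O(\eta)$ remains so.

Let $i$ maximize $|u_i^j|$. If $s_i=1$, then $r_i=O(\eta)$. If $s_i\ne1$, then either $r_i=0$ or $|t_i(x_j)|<\gamma\|H(x_j)\|$. For small $\gamma$, the latter forces $u^j=O(\eta)$. In all cases $u_i^{j+1}=O(\eta)$.

Thus each step makes one more component $O(\eta)$, unless all of them already are. So $u^{k+m+1}=O(\eta)$. ∎

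We next show that the number $m+1$ cannot be reduced, even by excluding a further nowhere dense set of problems.

**Theorem 4.6.** *Let the kernel be compact, $m\ge1$ and $n=m+1$. There is a P-matrix $S$ in general position with the following property. For every sufficiently small $\gamma$, there are a quadratic mapping $F$ with a solution $x^*$ having Schur complement $S$, and a nonempty open set of starting points, for which Algorithm 3.1 with $\mu_0=\frac\gamma2\|H(x_0)\|$ converges to $x^*$ and*
$$\varepsilon_{k+1}\asymp\begin{cases}\varepsilon_k^2,& k\equiv m \pmod{m+1},\\ \varepsilon_k,&\text{otherwise}.\end{cases} \tag{4.4}$$
*The R-order is exactly $2^{1/(m+1)}$. Such an open set also exists for every $C^2$ mapping that has the same value at $x^*$ and sufficiently close first and second derivatives there.*

*Proof.* We build an orbit of the linearized iteration that survives for $m$ steps, and use the quadratic term to restart it.

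*Step 1: the linearized iteration.* For $z\ne0$, let $N(z)$ be the vector $v$ in (3.2), computed with $t_\beta=(z-Az)_\beta$ and $\mu=\frac\gamma2\|H_*(z)\|$. The map $N$ is positively homogeneous, and continuous in $(z,A)$. By Lemma 3.2 and the continuity of $w$ and $R$, the true step with $\mu=\frac\gamma2\|H(x)\|$ satisfies
$$z^+=N(z)+o(\|z\|). \tag{4.5}$$

*Step 2: the matrix.* Number the coordinates $0,\dots,m$. Take $x^*=(1,0,\dots,0)^T$, $F(x^*)=0$ and $A=\mathrm{diag}(1,S)$, so that $\alpha=\{0\}$ and $\beta=\{1,\dots,m\}$.

Begin with $S=\frac12I-\delta K$, where $K$ is skew-symmetric and $K_{ij}=1$ for $i<j$. For $1\le k\le m$, consider the linear system
$$u_k=1,\qquad (Su)_i=0\ \ (i<k),\qquad (u-Su)_i=0\ \ (i>k).$$
It is nonsingular at $\delta=0$. For small $\delta>0$, its solution $u=u^k$ has $u_i=2\delta+O(\delta^2)$ for every $i\ne k$, and $(Su)_k=\frac12+O(\delta)$. Consequently,
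$$u>0,\qquad (Su)_i>0\ \ (i\ge k),\qquad (u-Su)_i>0\ \ (i\le k). \tag{4.6}$$
Fix such a $\delta$. Perturb $S$ slightly into general position, preserving the nonsingularity of these systems, the inequalities (4.6), and the positive definiteness of $S+S^T$. Put $v^0=(1,0,\dots,0)^T$ and $v^k=(0,u^k)$.

*Step 3: the orbit.* For $0\le k\le m$ and numbers $\tau_i\in[0,1]$, $i>k$, consider
$$y_k=1,\quad (Ay)_i=0\ \ (0\le i<k),\quad (y-Ay)_i=\tau_i\mu\ \ (i>k),\quad \mu=\tfrac\gamma2\|H_*(y)\|. \tag{4.7}$$
The first three conditions give $y=v^k+\mu g$, with $g$ bounded uniformly in the $\tau_i$. For small $\gamma$, the last condition is a contraction equation for $\mu$, with a positive solution $\mu=O(\gamma)$.

Fix $\gamma$ so small that (3.4) holds and that, for every $k\ge1$ and every choice of the $\tau_i$, the vector $y_\beta$ satisfies (4.6) and
$$(y-Ay)_i>\mu\qquad(1\le i\le k). \tag{4.8}$$

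We now choose solutions $y^m,y^{m-1},\dots,y^0$ of (4.7), beginning with $y^m=v^m$. Suppose that $y^{k+1}=(0,u)$ has been chosen. By (4.6), $u_i>0$ and $(Su)_i>0$ for $i>k$. We have $R(0)=0$, and $R$ is positive somewhere in $(0,1)$. So for one sufficiently small $\theta>0$, each of the equations
$$R(\tau_i)=\theta\big[(1-w(\tau_i))u_i+w(\tau_i)(Su)_i\big],\qquad i>k, \tag{4.9}$$
has a root $\tau_i\in(0,1)$. Let $y^k$ solve (4.7) with these roots.

At $y^k$, the rows $1\le i\le k$ have weight $1$ and $r_i=0$ by (4.8). For these rows $(Su)_i=0$. Together with (4.9), this gives $(I-W_\beta+W_\beta S)(\theta\mu u)=r_\beta$, that is,
$$N(y^k)=\theta\mu\,y^{k+1}.$$

*Step 4: the restart.* Define
$$F(x^*+z)=Az+B(z),\qquad B(z)=\ell(z)^2Ay^0,$$
where $\ell(z)$ is the last coordinate of $z$. Assumption A holds by Step 2.

Let $\Gamma$ be the cone of nonzero vectors whose directions lie in a small closed neighbourhood of $y^0/\|y^0\|$. By continuity, for every $z\in\Gamma$:

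(a) $N^j(z)\ne0$ for $0\le j\le m$;

(b) $y=N^m(z)$ satisfies $(y-Ay)_i>\frac\gamma2\|H_*(y)\|$ for all $i\in\beta$;

(c) $A^{-1}B(N^m(z))$ lies in the interior of $\Gamma$.

For (c), note that $\ell(y^m)=1$, so this vector is a positive multiple of $y^0$. Conditions (a)–(c) are open conditions on a compact set of directions. They persist under small changes of $A$ and the quadratic mapping $B$, as do Assumption A and (3.4). The rest of the proof therefore applies to any $C^2$ mapping with expansion $Az+B(z)+o(\|z\|^2)$ for such $A$ and $B$.

Let $z_0\in\Gamma$ be small. By Lemma 3.3, all steps are unit steps with $\mu_k=\frac\gamma2\|H(x_k)\|$. By (4.5) and (a),
$$z_j=N^j(z_0)+o(\varepsilon_0),\qquad \varepsilon_j\asymp\varepsilon_0\qquad(0\le j\le m),$$
uniformly on $\Gamma$. By (b), at the iterate $x_m$ we have $W=I$ and $H=F$. The next step is thus the classical Newton step for $F=0$, and Taylor expansion gives
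$$z_{m+1}=A^{-1}B(N^m(z_0))+o(\varepsilon_0^2).$$
By (c), $z_{m+1}\in\Gamma$ and $\varepsilon_{m+1}\asymp\varepsilon_0^2$. Induction proves (4.4), and hence $\log(1/\varepsilon_k)\asymp2^{k/(m+1)}$. ∎

Finally, bounded support is necessary. The next theorem applies, after scaling, to the Chen–Harker–Kanzow–Smale and neural network smoothing functions. Its hypothesis on $I-S$ follows from general position.

**Theorem 4.7.** *Let the kernel have unbounded support. Suppose that $m\ge1$, that $I-S$ is nonsingular, and that (3.4) holds. For every $b>0$ there are $\delta,c_0>0$ such that, if*
$$0<\varepsilon_0<\delta,\qquad \|t_\beta(x_0)\|\ge b\varepsilon_0,\qquad \mu_0=\tfrac\gamma2\|H(x_0)\|,$$
*then Algorithm 3.1 converges to $x^*$ with $\varepsilon_{k+1}\ge c_0\varepsilon_k$ for all $k$. In particular, with this choice of $\mu_0$, the R-order is $1$ on a set of starting points of Lebesgue density one at $x^*$.*

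*Proof.* By (2.6), after decreasing $b$ we may assume that
$$\|(v-Av)_\beta\|\ge2b\|v\|\qquad(v\in L). \tag{4.10}$$
Lemma 3.3 gives convergence, unit steps and $\mu_k\asymp\varepsilon_k$. So the ratios $|t_i(x_k)|/\mu_k$, $i\in\beta$, are bounded by some $T$. Since the support is unbounded, $w(T)<1$, and
$$\|r_\beta\|\ge(1-w(T))\|t_\beta(x_k)\|.$$

Suppose that $\|t_\beta(x_k)\|\ge b\varepsilon_k$. Then the vector $v$ in (3.2) satisfies $\|v\|\ge2c_0\varepsilon_k$ for a fixed $c_0>0$. Hence $z_{k+1}=v+o(\|v\|)$. For small $\delta$, this gives $\varepsilon_{k+1}\ge c_0\varepsilon_k$ and, by (4.10), $\|t_\beta(x_{k+1})\|\ge b\varepsilon_{k+1}$. The first assertion follows by induction.

The linear part of $t_\beta$ at $x^*$ is nonzero. Letting $b\to0$ therefore gives the density assertion. ∎

## 5. Examples

We use the triangular kernel and allow any parameters satisfying (S.0). The examples show that neither hypothesis of Theorem 4.3, small $\gamma$ or general position, can be omitted.

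**Example 1.** *One degenerate index.* Let $m=1$ and $S=s>0$. The two-step estimate (4.3) holds for all problems with this Schur complement if and only if $s$ lies outside
$$\Sigma_\gamma=\{s\ne1:\ (1+\gamma/2)^{-1}<s<1+\gamma/2\}.$$

To see this, note that (3.2) gives $u=v_\beta=r/(1-w+ws)\ge0$. By (2.3),
$$\|H(x^+)\|=\min\{1,s\}u+O(\varepsilon^2)\le\tfrac2{27}\mu+O(\varepsilon^2).$$
Since $\gamma<\rho_2$, (3.3) always holds near $x^*$. Thus (3.1) holds, and after the step from $x_k$,
$$|t_\beta(x_{k+1})|=|1-s|u+O(\varepsilon_k^2),\qquad \mu_{k+1}\le\tfrac\gamma2\min\{1,s\}u+O(\varepsilon_k^2).$$
By (2.3), the next value of $r$ is at most $\min\{|t_\beta|,(\mu-|t_\beta|)_+\}$. If $s\notin\Sigma_\gamma$, this is $O(\varepsilon_k^2)$, and hence $\varepsilon_{k+2}=O(\varepsilon_k^2)$.

If $s\in\Sigma_\gamma$, take $n=1$, $F(x)=sx$, a small $x_0>0$ and $\mu_0=\frac\gamma2H(x_0)$. Then (2.2) gives $x_k=q^kx_0$, where
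$$q=\frac{R(\tau)}{2/\gamma+R(\tau)},\qquad \tau=\frac{2(1-s)}{\gamma\min\{1,s\}}.$$
Here $0<|\tau|<1$, so $q>0$. Convergence is linear although $S$ is in general position.

The degenerate problem in Example 3 of [1] has $m=1$ and $s=2e\notin\Sigma_\gamma$. Local convergence on it is therefore at least two-step quadratic for all admissible parameters.

**Example 2.** *One problem on which every $\gamma$ fails.* Let $a=(1,-2)^T$ and
$$F(x)=Sx,\qquad S=I-\frac{aa^T}{10}=\begin{pmatrix}0.9&0.2\\0.2&0.6\end{pmatrix}.$$
The matrix $S$ is symmetric positive definite. It is not in general position, because $S-I$ is singular.

For $\frac13<\tau\le\frac12$, define
$$W=\mathrm{diag}(w(\tau),w(-2\tau)),\qquad r=(R(\tau),R(2\tau))^T,$$
$$q=\frac{a^Tr}{\tau(10-a^TWa)}=\frac{(1-\tau)^2-4(1-2\tau)^2}{2(10-a^TWa)},\qquad x=\frac rq+\tau Wa.$$
Then $0<q<1$ and $a^Tx=10\tau$, so $t(x)=\tau a$. Hence $W$ and $r$ are the quantities in (2.2) at $x$ with $\mu=1$. It follows that
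$$\nabla H_1(x)x=x-\tau Wa=r/q,\qquad H(x)=(1/q-1)r.$$
The step (1.2) with $\mu=1$ therefore maps $x$ to $qx$.

At $\tau=\frac12$ we have $q=1/73$ and $\|H(x)\|=9/2$. As $\tau\downarrow\frac13$, we have $q\to0$ and $\|H(x)\|\to\infty$. Every admissible $\gamma$ has $2/\gamma>9/2$, so some $\tau$ gives $\|H(x)\|=2/\gamma$. For this $\tau$,
$$q\le\frac{\|r\|}{\|H(x)\|}\le\frac{\sqrt2\,\gamma}{27}<\frac{\rho_2}4.$$
Start from $x_0=\delta x$ and $\mu_0=\delta=\frac\gamma2\|H(x_0)\|$, with $\delta>0$ small. By homogeneity and Lemma 3.3, Algorithm 3.1 produces $x_k=q^kx_0$ for all $k$.

In this problem the level sets of $\|H\|$ are bounded, and all smoothed and generalized Jacobians are nonsingular. Thus every hypothesis of [1, Theorem 4.5] holds, but convergence is exactly linear.
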